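# The Price of Inductive Definitions: Tight Treewidth Bounds for Translating Stable-Unstable Programs into QBFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal logic programs nested to depth $k$ under the stable-unstable semantics reach the same level of the polynomial hierarchy as quantified Boolean formulas (QBFs) with $k$ quantifier blocks. The usual argument for preferring programs is that they offer inductive definitions, such as reachability. In this paper, we determine the value of this feature in terms of treewidth, for every fixed $k$. We consider translations that preserve the accepted values of the input atoms and may add any number of auxiliary variables.

For programs of treewidth $w$, the optimal worst-case treewidth of a QBF with the same prefix is $\Theta(w\log w)$ on every level. Linear recursion, which includes reachability, behaves differently. It requires $\Theta(w\log w)$ on the first level but only $\Theta(w)$ on every higher level, where our translation increases size by a factor $2^{O(w)}$. The lower bounds use no complexity assumptions.

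For the first level, we prove that deciding whether two perfect matchings on $2w$ vertices form a Hamiltonian cycle has nondeterministic communication complexity $\Theta(w\log w)$. This improves the $\Omega(w\log\log w)$ bound of Raz and Spieker. As an application, we show that on coloured grids, local programs with unary predicates lie strictly between consecutive levels of the monadic second-order hierarchy.

**Keywords:** stable-unstable semantics, inductive definitions, quantified Boolean formulas, treewidth, communication complexity

## 1 Introduction

Answer set programming (ASP) with normal programs and propositional satisfiability (SAT) address the same class of search problems. What sets ASP apart is that every true atom needs a non-circular derivation. A translation into SAT must make such derivations explicit, and the standard way of doing so attaches a binary counter to each atom (Janhunen 2004).

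Bogaerts, Janhunen and Tasharrofi (2016) took normal programs beyond NP by letting one program test the stable models of another. Their *$k$-combined programs* match QBFs with $k$ quantifier blocks in complexity. They motivate the formalism by noting that reachability is immediate in a logic program but calls for a non-linear encoding in SAT, and they assert that this advantage carries over to the second level. The assertion matters in practice, since later implementations of this and related formalisms translate programs into QBFs or disjunctive programs (Fandinno et al. 2021; Janhunen 2022).

If the cost of a translation is its size alone, the assertion is out of reach: a superlinear bound for reachability would be a superlinear circuit lower bound for an explicit function. We do not prove such a bound. We measure instead how well a translation can preserve the structure of a program, as given by its *treewidth*. Translations must preserve the accepted values of the input atoms and are otherwise unrestricted.

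In this paper, we settle the question for this measure on all levels. For programs of treewidth $w$, the answer has three parts.

1. **On the first level, reachability alone forces treewidth $\Omega(w\log w)$.** The proof determines the nondeterministic communication complexity of the Hamiltonian cycle problem of Raz and Spieker (1995).
2. **From the second level on, this cost disappears.** If the innermost program uses only linear recursion, treewidth $O(w)$ suffices, at the price of a factor $2^{O(w)}$ in size.
3. **General inductive definitions force treewidth $\Omega(w\log w)$ on every level.** Rules with two recursive body atoms suffice, and an additional outermost universal block does not help the QBF.

All three bounds are tight. In terms of treewidth, the asserted advantage thus exists on every level, but beyond NP it does not come from reachability.

We proceed as follows. Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the main theorem, whose three parts are proved in Sections 5, 6 and 7. Section 8 applies it to disjunctive programs and non-ground encodings, and Section 9 concludes.

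## 2 Related Work

The closest work is that of Hecher (2022), who translates normal programs of treewidth $w$ into SAT instances of treewidth $O(w\log w)$. We reuse his idea of ordering each bag separately. He also gives a matching lower bound for efficient, satisfiability-preserving reductions under the exponential time hypothesis. Our lower bounds require input atoms to be preserved. In return, they are unconditional, allow translations of any size, and cover reachability as well as all higher levels.

Communication complexity was applied to the width of encodings by Mengel and Wallon (2020), among others. For reachability, the relevant problem is that of Raz and Spieker (1995): two players each hold a perfect matching between two sets of $w$ vertices and ask whether the union is a Hamiltonian cycle. Raz and Spieker showed that its matrix has rank $2^{O(w)}$, while nondeterministic protocols need $\Omega(w\log\log w)$ bits. To the best of our knowledge, the gap to the trivial bound $O(w\log w)$ has remained open. Göös and Suomela (2016) prove logarithmic lower bounds on local certificates for connectivity, but their verifier, unlike a translation, is not tailored to one fixed graph.

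Our upper bound for linear recursion combines three known techniques. These are counting cuts modulo two (Cygan et al. 2011), pruning partial solutions by linear algebra (Bodlaender et al. 2015), and addressing a large table through universally quantified pointers (Lampis and Mitsou 2017; Fichte et al. 2020).

For general recursion, the idea of comparing permutations by an acyclicity test goes back to Kari and Moore (2001). We amplify it by a tower argument in the style of Matz, Schweikardt and Thomas (2002), who proved that the monadic hierarchy is strict on grids. Theorem 8.2 refines their hierarchy.

## 3 Preliminaries: Programs, Formulas, and Width

A *normal program* is a finite set of rules
$$h\leftarrow a_1\land\dots\land a_r\land\lnot b_1\land\dots\land\lnot b_s$$
and of *constraints*, i.e., rules without a head. Some atoms that occur in no head are designated as *parameters*. Their values are the input. A free choice of an atom is expressed by two rules and a fresh atom. We use the following characterization of stable models.

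**Proposition 3.1 (Fages 1994).** An interpretation is a stable model for its parameter values if and only if it satisfies all rules and the following selection is possible. Each true non-parameter atom is given one rule with that head and a true body, and the arcs from the heads of the selected rules to their positive body atoms form no cycle.

The *positive dependency graph* has an arc from the head of each rule to each of its positive body atoms. A positive body atom is *recursive* if it lies in the same strongly connected component as the head.

**Definition 3.2 (Linear program).** A normal program is *linear* if every rule has at most one recursive body atom.

**Example 3.3.** The ground instances of $\mathsf r(Y)\leftarrow \mathsf r(X)\land\mathsf{arc}(X,Y)$ are linear, also when $\mathsf{arc}$ is chosen freely. A definition that derives a node from *both* of its predecessors is in general not linear.

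A *$k$-combined program* $\mathcal C$ (Bogaerts et al. 2016) consists of normal programs $\mathcal P_1,\dots,\mathcal P_k$, of which $\mathcal P_k$ is the *innermost*. After renaming, its atoms form disjoint sets $X_0,\dots,X_k$. The program $\mathcal P_i$ has parameters $X_0\cup\dots\cup X_{i-1}$ and non-parameter atoms $X_i$. Let $\mathrm{SM}_i$ state that an interpretation is a stable model of $\mathcal P_i$. An assignment to $X_0$ extends to a *stable-unstable model* exactly when it satisfies
$$f_{\mathcal C}=\exists X_1\big(\mathrm{SM}_1\land\lnot\exists X_2(\mathrm{SM}_2\land\dots\land\lnot\exists X_k\,\mathrm{SM}_k)\big).\tag{1}$$
We write $\|\mathcal C\|$ for the size of $\mathcal C$.

A *tree decomposition* of a graph assigns a bag $\chi(u)$ of vertices to each node $u$ of a tree. Every edge must lie in a bag, and the bags containing a given vertex must form a nonempty subtree. The *width* of a decomposition is the size of its largest bag. The width of a graph is the least width of a decomposition, i.e., its treewidth plus one. The width of a program is that of the graph joining atoms that occur in a common rule.

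A *$\Sigma_j$-QBF* is a prenex formula with free variables and $j$ alternating, possibly empty, quantifier blocks, the first of which is existential. *$\Pi_j$-QBFs* are dual. The matrix may be any circuit of AND and OR gates of unbounded fan-in, with negations on wires. The width of a QBF is that of the undirected graph of this circuit. A CNF or DNF whose variable graph has width $t$ is a circuit of width at most $t+2$, so our lower bounds cover these formats.

A QBF is *equivalent* to $\mathcal C$ if it has free variables $X_0$ and computes $f_{\mathcal C}$. Throughout, $k$ is fixed and logarithms are binary.

## 4 The Cost of a Translation

**Definition 4.1 (Cost).** For a class of programs and a prefix type, the *cost* at width $w$ is the least $t$ such that every program of width at most $w$ in the class has an equivalent QBF of that type and of width at most $t$.

**Theorem 4.2.** The cost of $k$-combined programs is as follows.

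| Innermost program | Depth | Prefix $\Sigma_k$ | Prefix $\Pi_{k+1}$ |
|---|---|---|---|
| linear | $k=1$ | $\Theta(w\log w)$ | $\Theta(w)$ |
| linear | $k\ge2$ | $\Theta(w)$ | $\Theta(w)$ |
| arbitrary | $k\ge1$ | $\Theta(w\log w)$ | $\Theta(w\log w)$ |

The lower bounds hold for QBFs of any size. The bounds $O(w\log w)$ are attained with size $w^{O(1)}\|\mathcal C\|$, and the bounds $O(w)$ with size $2^{O(w)}\|\mathcal C\|$.

We first prepare one tool for the upper bounds and one for the lower bounds.

### 4.1 Two Encodings of Stability

Given $\mathcal C$, fix a rooted tree decomposition $\mathcal T$ of width $w\ge2$ with $O(\|\mathcal C\|)$ nodes. We may assume that inner nodes have two children and that the root and the leaves have empty bags. We may also assume that every rule is placed at an inner node whose bag contains its atoms, with at most one rule per node.

A circuit *follows $\mathcal T$ with width $t$* if it has a decomposition of width at most $t$ that is obtained from $\mathcal T$ by enlarging bags and attaching subtrees. A Boolean combination of boundedly many such circuits, sharing only atoms of $\mathcal C$, follows $\mathcal T$ with width $O(t)$. To see this, unite their bags on $\mathcal T$ and put the output gates and the new gates into all bags.

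**Lemma 4.3.** Each $\mathrm{SM}_i$ is equivalent to

(a) a formula $\forall X_i'\,\theta_i$, where $\theta_i$ has size $O(\|\mathcal C\|)$ and follows $\mathcal T$ with width $O(w)$;

(b) a formula $\exists Y_i\,\eta_i$, where $\eta_i$ has size $w^{O(1)}\|\mathcal C\|$ and follows $\mathcal T$ with width $O(w\log w)$.

Part (a) also holds for disjunctive programs.

*Proof.* (a) Let $X_i'$ be a copy of $X_i$. The circuit states that all rules hold and that $X_i'$ does not describe a proper subset of the true atoms of $X_i$ that satisfies the reduct. It needs $O(1)$ gates per rule and per atom, which go into attached bags, and $O(1)$ global gates.

(b) The variables $Y_i$ describe a linear order of each bag by binary ranks. The circuit states that all rules hold and that adjacent bags order their common atoms alike. It also states that each true atom of $X_i$ has a rule with a true body whose positive atoms precede the head in the bag of that rule.

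Two linear orders that agree on their common elements have a common linear extension. Proceeding down the tree, we can therefore extend the orders of the bags to one linear order. Correctness now follows from Proposition 3.1.

Each bag receives its own rank bits, those of its children, and for each of its atoms an OR gate that collects the supporting rules. Each individual test is a formula of size $w^{O(1)}$ over one enlarged bag and is placed in an attached subtree. ∎

Substituting (b) into (1) gives a $\Sigma_k$-QBF, which is also a $\Pi_{k+1}$-QBF. This proves all bounds $O(w\log w)$ in Theorem 4.2.

### 4.2 Rectangle Covers

For a Boolean function $F(\alpha,\beta)$, let $\operatorname{cov}(F)$ be the least number of *rectangles* $A\times B$ whose union is $F^{-1}(1)$. Its logarithm is the nondeterministic communication complexity of $F$. Put $\exp_0(z)=z$ and $\exp_{j+1}(z)=2^{\exp_j(z)}$.

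**Lemma 4.4.** Let $\Psi$ be a $\Sigma_j$-QBF of width $t$ whose free variables include $x_1,\dots,x_{12\ell}$. There are positions $p_1<\dots<p_{2\ell}$ with the following property. However the other free variables are fixed, the resulting function $F$ of $\alpha=(x_{p_1},\dots,x_{p_\ell})$ and $\beta=(x_{p_{\ell+1}},\dots,x_{p_{2\ell}})$ satisfies
$$\operatorname{cov}(F)\le\exp_j(2t).$$

*Proof.* If $t\ge2\ell$, the trivial bound $\operatorname{cov}(F)\le2^\ell$ suffices. Assume $t<2\ell$.

By the balanced separator property of tree decompositions, the nodes of the circuit split into sets $L,S,R$ with $|S|\le t$, with no wire between $L$ and $R$, and with at most $8\ell$ of the $x_p$ in each of $L$ and $R$. Each side thus contains at least $2\ell$ of them. Scan $x_1,x_2,\dots$ until one side has supplied $\ell$ variables. These form $\alpha$, and $\ell$ later variables of the other side form $\beta$.

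Give all variables in $L\cup S$ to one player and those in $R$ to the other. Guess the value of each node in $S$. For each gate in $S$, also guess the conjunction or disjunction of its input wires from $R$. There are at most $4^t$ guesses. Given a guess, the first player evaluates $L$ and checks the values in $S$, while the second evaluates $R$ and checks the guessed contributions. By induction along the circuit, both checks succeed exactly when the guess is correct. One of the players then knows the output. So the matrix and its negation each have a cover by $4^t$ rectangles.

Fixing variables and quantifying them existentially map rectangles to rectangles. Moreover, $\operatorname{cov}(\lnot G)\le2^{\operatorname{cov}(G)}$ for every $G$, because rows that meet the same rectangles of a cover are equal. Now write the prefix of $\Psi$ as $\exists\lnot\exists\cdots\lnot\exists$, with $j-1$ negations, applied to the matrix or its negation. This gives the bound $\exp_{j-1}(4^t)=\exp_j(2t)$. ∎

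## 5 Reachability on the First Level

### 5.1 Products That Are Always Cycles

**Theorem 5.1.** Let $w$ be sufficiently large. Let $A$ and $B$ be sets of permutations of $\{1,\dots,w\}$ such that $\tau\sigma$ is a $w$-cycle for all $\sigma\in A$ and $\tau\in B$. Then
$$|A|\,|B|\le 4^w\,w^{-w/12}\,(w!)^2 .$$

The proof passes to an extremal pair of families. In it, every vertex has many possible successors, and prescribing a few arcs rules out few others. A random walk then yields a short cycle that both families can realize.

*Proof.* Put $K=w^{1/6}$. A *system of order $m$*, where $1\le m\le w$, consists of disjoint $m$-element sets $X$ and $Y$, a nonempty set $A$ of bijections $X\to Y$, and a nonempty set $B$ of bijections $Y\to X$. We view bijections as sets of arcs and require that $\sigma\cup\tau$ is a directed cycle of length $2m$ for all $\sigma\in A$ and $\tau\in B$. The *support* $E$ is the set of arcs that occur in some member of $A\cup B$. The *score* of the system is
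$$\frac{|A|\,|B|}{(m!)^2}\;K^m\;2^{-|E|/w}.$$

Take a system with the maximum score $\Phi$ among all orders, and let $m$ be its order. If $m<w/2$, then $\Phi\le K^{w/2}$. Every system of order $w$ has $|E|\le2w^2$, and so satisfies $|A||B|/(w!)^2\le4^wK^{-w/2}$. This is the claim. We assume $m\ge w/2$ and derive a contradiction.

*Step 1: removing rare patterns.* For a set $J$ of $j\ge1$ arcs from $X$ to $Y$, let $A_J=\{\sigma\in A: J\subseteq\sigma\}$. Let $a$ be the initial size of $A$. As long as some $J$ satisfies $0<|A_J|<w^{-3j}a$, delete $A_J$ from $A$.

Each $J$ is used at most once, and there are at most $w^{2j}$ sets of size $j$. We therefore delete at most $a\sum_{j\ge1}w^{-j}\le a/2$ members. Treat $B$ in the same way. From now on, $A$, $B$ and $E$ refer to the resulting system. Its score is at least $\Phi/4$, and
$$A_J\neq\emptyset\quad\text{implies}\quad|A_J|\ge w^{-3j}|A|.\tag{2}$$

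*Step 2: consequences of maximality.* Let $A_J\ne\emptyset$ and $1\le j<m$. Let $Z(J)$ be the set of arcs of $E$ from $X$ to $Y$ that occur in no member of $A_J$.

The members of $B$ have at most $m!/(m-j)!$ different restrictions to the $j$ vertices entered by $J$. Let $J'$ be the most frequent one. The set $J\cup J'$ is a proper part of a Hamiltonian cycle, so it consists of disjoint paths. Each of these paths starts and ends in $X$. Contracting each path to a single vertex turns $A_J$ and $B_{J'}$ into a system of order $m-j$, whose support has at most $|E|-|Z(J)|$ arcs. Its score is at most $\Phi$, and hence at most four times the current score. Since $|B_{J'}|\ge|B|(m-j)!/m!$, we obtain
$$\frac{|A_J|}{|A|}\cdot\frac{m!}{(m-j)!}\cdot2^{|Z(J)|/w}\le4K^j.\tag{3}$$

The same argument applies to sets of arcs from $Y$ to $X$, with $A$ and $B$ exchanged. For $j=1$, inequality (3) shows that each arc occurs in at most a fraction $4K/m$ of its family. Hence every vertex has out-degree at least
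$$D=\frac{m}{4K}$$
in $E$. Combining (2) and (3) also gives, for large $w$,
$$|Z(J)|\le4jw\log w.\tag{4}$$

*Step 3: short closed walks have large total weight.* Let $M$ be the transition matrix of the walk on $X\cup Y$ that follows a uniformly chosen outgoing arc of $E$. For $r\geq1$, all entries of $M^r$ are at most $1/D$. The eigenvalues $\lambda$ of $M$ lie in the closed unit disc, and one of them is $1$. By Schur's inequality,
$$\sum_\lambda|\lambda|^2\le\sum_{u,v}M(u,v)^2\le\frac{2m}{D}=8K.$$

Put $R=\lceil64K\rceil$ and
$$g(z)=\sum_{r=1}^R\Big(1-\frac r{R+1}\Big)\operatorname{Re}z^r .$$
On the unit circle, $1+2g$ is the nonnegative Fejér kernel. Since $g$ is harmonic, $g\ge-1/2$ on the whole disc. For $|z|\le1/2$, the geometric series gives $g(z)\ge-2|z|$. Together these bounds give $g(z)\ge-2|z|$ throughout the disc. As $g(1)=R/2$,
$$\sum_{r=1}^R\Big(1-\frac r{R+1}\Big)\operatorname{tr}M^{2r}=\sum_\lambda g(\lambda^2)\ge\frac R2-16K\ge\frac R4 .$$
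The coefficients on the left sum to $R/2$. We can therefore fix $r\le R$ with $\operatorname{tr}M^{2r}\ge1/2$. For large $w$, we have $r<m$.

*Step 4: some closed walk is realized.* Give each walk in $E$ the product of its transition probabilities as its weight. The closed walks $v_0,v_1,\dots,v_{2r}=v_0$ have total weight $\operatorname{tr}M^{2r}\ge1/2$. Call $(v_0,v_1),(v_2,v_3),\dots$ the *odd* arcs of such a walk and the others its *even* arcs. Call a set of arcs *feasible* if it is contained in a member of $A\cup B$.

If the odd arcs and the even arcs both formed feasible sets, the walk would lie in some $\sigma\cup\tau$. This is impossible, since $\sigma\cup\tau$ is a cycle of length $2m>2r$. Shifting a closed walk by one step preserves its weight and exchanges odd and even arcs. So the closed walks whose odd arcs are infeasible have total weight at least $1/4$.

For such a walk, let $j$ be maximal such that its first $j$ odd arcs form a feasible set $J$. Then $1\le j<r$ and $(v_{2j},v_{2j+1})\in Z(J)$. The set $J$ is determined by the prefix $v_0,\dots,v_{2j-1}$, and all prefixes of this length together have weight $2m$. Given the prefix and an arc $(u,v)\in Z(J)$, the completions through that arc have weight
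$$M(v_{2j-1},u)\;M(u,v)\;M^{2r-2j-1}(v,v_0)\le D^{-3}.$$
Summing over $j$, the prefix and the arc, and using (4), we get
$$\frac14\le R\cdot2m\cdot4Rw\log w\cdot D^{-3}=O\Big(\frac{K^5\log w}{w}\Big)=O\big(w^{-1/6}\log w\big).$$
This is false for large $w$. ∎

**Corollary 5.2.** Let $\mathrm{CYC}_w(\sigma,\tau)$ state that $\tau\sigma$ is a $w$-cycle. Then $\log\operatorname{cov}(\mathrm{CYC}_w)=\Theta(w\log w)$.

*Proof.* A fraction $1/w$ of all pairs is accepted. By Theorem 5.1, a cover needs at least $w^{w/12-1}4^{-w}$ rectangles. Conversely, one rectangle for each $\sigma$ suffices. ∎

### 5.2 A Reachability Program

We use a grid of cells $(i,p)$ with rows $1\le i\le w$ and columns $0\le p\le n$. For $p\geq 1$, the parameter $\mathsf e(i,p)$ *installs* a switch between rows $i$ and $i+1$ in column $p$, and the parameter $x_p$ turns it on. Rules are instantiated wherever the cells exist, and the literal $\lnot\mathsf s(0,p)$ is dropped.

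The active switches are defined by
$$\mathsf{on}(1,p)\leftarrow x_p.\qquad\mathsf{on}(i+1,p)\leftarrow\mathsf{on}(i,p).\qquad\mathsf s(i,p)\leftarrow\mathsf e(i,p)\land\mathsf{on}(i,p).\tag{5}$$
They control $w$ wires that run from left to right:
$$\begin{aligned}
\mathsf a(i+1,p)&\leftarrow\mathsf a(i,p-1)\land\mathsf s(i,p).\\
\mathsf a(i,p)&\leftarrow\mathsf a(i+1,p-1)\land\mathsf s(i,p).\\
\mathsf a(i,p)&\leftarrow\mathsf a(i,p-1)\land\lnot\mathsf s(i,p)\land\lnot\mathsf s(i-1,p).
\end{aligned}\tag{6}$$

We only use inputs that install at most one switch per column, always with $i<w$. The wires then realize a permutation $\pi$, and $\mathsf a(\pi(i),n)$ is derived exactly from $\mathsf a(i,0)$.

Put $h=w(w-1)$. A *sorter* is a sequence of $h$ installed switches in rows $1,\dots,w-1$, repeated $w$ times. By bubble sort, a sorter realizes any permutation when a suitable subset of its switches is turned on.

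The program $\mathcal R_{w,n}$ consists of (5), (6) and
$$\begin{gathered}
\mathsf a(1,0).\qquad\mathsf b(i,n)\leftarrow\mathsf a(i,n).\qquad\mathsf b(i,p-1)\leftarrow\mathsf b(i,p).\\
\mathsf a(i,0)\leftarrow\mathsf b(i,0).\qquad\leftarrow\lnot\mathsf a(i,0).
\end{gathered}$$
It is linear. Bags made of two adjacent columns show that it has width $O(w)$. It has a stable model exactly when all rows are reachable from row $1$ under $\pi$, i.e., when $\pi$ is a $w$-cycle.

**Theorem 5.3.** Every $\Sigma_1$-QBF equivalent to $\mathcal R_{w,12h}$ has width $\Omega(w\log w)$.

*Proof.* Let the width be $t$, and apply Lemma 4.4 with $\ell=h$. Install one sorter in columns $p_1,\dots,p_h$, another in columns $p_{h+1},\dots,p_{2h}$, and no other switches. The resulting function contains $\mathrm{CYC}_w$ as a submatrix. Thus $4^t\ge\operatorname{cov}(\mathrm{CYC}_w)$, and Corollary 5.2 applies. ∎

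We also obtain a size bound for encodings that respect the layout of the graph. Call a CNF encoding *column-local* if its variables can be assigned to columns so that each parameter is in its own column and each clause lies within two adjacent columns.

**Corollary 5.4.** Let $N=\|\mathcal R_{w,3h}\|$. Every column-local CNF encoding of $\mathcal R_{w,3h}$ has $\Omega(N\log N)$ variables.

*Proof.* Install sorters in columns $1,\dots,h$ and $2h+1,\dots,3h$. If one of the $h$ columns between them has $v$ variables, then the assignments to these variables yield a cover of $\mathrm{CYC}_w$ by $2^v$ rectangles. Hence there are $\Omega(hw\log w)$ variables in total, while $N=\Theta(hw)=\Theta(w^3)$. ∎

## 6 Reachability Beyond NP

On higher levels, the innermost program occurs under a negation. We show that the *absence* of stable models of a linear program has a certificate that can be checked with width $O(w)$. We keep the decomposition $\mathcal T$ of Section 4.1.

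**Lemma 6.1.** If $\mathcal P_k$ is linear, then $\exists X_k\,\mathrm{SM}_k$ is computed by a circuit of fan-in two that consists of one module of $2^{O(w)}$ gates for each node $u$ of $\mathcal T$. Apart from its own gates, the module of $u$ reads only parameters of $\mathcal P_k$ in $\chi(u)$ and gates in the modules of the children of $u$.

*Proof.* Fix the parameter values. A *selection* is a set $y$ of rules of $\mathcal P_k$ that have heads. Let $I$ be the set of these heads. The selection is *valid* if its heads are distinct, $I$ satisfies $\mathcal P_k$, and all selected bodies are true in $I$. *Link* the head of each selected rule to its recursive body atom, if there is one. A cycle of positive dependencies uses only recursive atoms. So, by Proposition 3.1, a stable model exists exactly when some valid selection has acyclic links.

A *cut* of a valid selection is a set $S\subseteq I$ that contains both or neither end of each link and contains no atom without an outgoing link. Each connected component of the link graph contains either one atom without an outgoing link or one cycle. A selection with $c$ cycles therefore has $2^c$ cuts. This number is odd exactly when the links are acyclic.

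We count cuts along $\mathcal T$. A *state* at $u$ is a triple $(I_u,S_u,U_u)$ of subsets of $\chi(u)\cap X_k$. There are at most $d=8^w$ states. Given $y$, we impose the following conditions at each inner node $u$ with children $u_1$ and $u_2$.

1. We have $S_u\subseteq I_u$, and both sets agree with their counterparts at the children on common atoms.
2. The set $U_u$ is the disjoint union of $U_{u_1}\cap\chi(u)$, of $U_{u_2}\cap\chi(u)$, and of the head of the rule at $u$ if that rule is selected.
3. An atom of $X_k$ in $\chi(u_i)\setminus\chi(u)$ belongs to $U_{u_i}$ exactly when it belongs to $I_{u_i}$.
4. If a rule of $\mathcal P_k$ is placed at $u$, then $I_u$ satisfies it. If the rule is selected, its body is true and $S_u$ meets the cut condition for its head.

Conditions 2 and 3 say that the true atoms are exactly the selected heads, each selected once. Hence the assignments of states that meet all conditions correspond to the cuts of $y$ if $y$ is valid, and there are none otherwise.

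Let $v_u^y$ be the vector over $\mathbb F_2$ that counts, for each state at $u$, its extensions to the subtree of $u$ that meet the conditions. At a leaf it is the scalar $1$. At the root it is a scalar that equals $1$ exactly when $y$ is valid and acyclic. At an inner node,
$$v_u^y=\gamma_{u,\varepsilon}\big(v_{u_1}^y,v_{u_2}^y\big).$$
Here $\varepsilon\in\{0,1\}$ tells whether a rule is selected at $u$, and $\gamma_{u,\varepsilon}$ is a bilinear map whose coefficients depend only on the parameters in $\chi(u)$.

Let $V_u$ be the span of the vectors $v_u^y$ over all selections. The choices at $u$ and in its two subtrees are independent. By bilinearity, $V_u$ is spanned by the vectors $\gamma_{u,\varepsilon}(v,v')$, where $\varepsilon$ ranges over the available choices and $v,v'$ range over any spanning lists of $V_{u_1}$ and $V_{u_2}$. The module of $u$ receives two such lists of length $d$, forms these at most $2d^2$ vectors, and reduces them to a spanning list of length $d$ by Gaussian elimination. This takes $d^{O(1)}$ gates. A stable model exists exactly when the space at the root is nonzero. ∎

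**Lemma 6.2.** If $\mathcal P_k$ is linear, then $\lnot\exists X_k\,\mathrm{SM}_k$ is equivalent to a formula $\exists G\,\forall Y\,\theta$, where $\theta$ has size $2^{O(w)}\|\mathcal C\|$ and follows $\mathcal T$ with width $O(w)$.

*Proof.* Let $G$ contain a variable for each gate of the circuit in Lemma 6.1. Clauses of three literals, with repetitions allowed, express that these variables have the correct values and that the output is false.

For each node $u$, number the gate variables of its module and the parameters in its bag as $z_{u,1},z_{u,2},\dots$. Each clause uses only the lists of one node and its children. Let $Y$ consist of three registers $Y_1,Y_2,Y_3$ of $O(w)$ bits each. For each $u$ and each $i\in\{1,2,3\}$, introduce a gate
$$\mathit{val}_{u,i}=\bigvee_j\big(Y_i=j\land z_{u,j}\big).$$
Replace a clause whose $i$th literal is $\pm z_{u_i,j_i}$ by
$$\bigvee_{i=1}^3\big(Y_i\ne j_i\lor\pm\mathit{val}_{u_i,i}\big).$$
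The new clause holds for all $Y$ exactly when the old clause holds. Let $\theta$ be the conjunction of the new clauses.

Add to the bag of $u$ the registers, the output gate, and the $\mathit{val}$ gates of $u$ and its children. For each $z_{u,j}$, attach a copy of this bag extended by that variable and its three AND gates. For each new clause, attach a copy of the appropriate bag extended by its OR gate. All bags have size $O(w)$. ∎

**Theorem 6.3.** Let $\mathcal C$ be a $k$-combined program of width $w$ whose innermost program is linear. Then $\mathcal C$ has an equivalent QBF of width $O(w)$ and size $2^{O(w)}\|\mathcal C\|$. Its prefix is $\Sigma_k$ if $k\ge2$, and $\Pi_2$ if $k=1$.

*Proof.* For $k=1$, negate the formula of Lemma 6.2. For $k\ge2$, Lemmas 4.3(a) and 6.2 turn the two innermost levels of (1) into
$$\exists X_{k-1}G\;\forall X_{k-1}'Y\;(\theta_{k-1}\land\theta),$$
which is a $\Sigma_2$-QBF. Each remaining level transforms a $\Sigma_j$-QBF $\Psi$ into $\exists X_i(\forall X_i'\,\theta_i\land\lnot\Psi)$. The block $\forall X_i'$ merges with the first block of $\lnot\Psi$, so the result is a $\Sigma_{j+1}$-QBF. The final matrix is a Boolean combination of $k$ circuits that follow $\mathcal T$ with width $O(w)$. ∎

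## 7 Beyond Reachability

We now show that Theorem 6.3 fails for non-linear recursion, on every level. We use two tests on the permutation $\pi$ realized by the wires (6).

The *identity test* adds wires that run from right to left through the same switches. Their rules are those of (6), with $\mathsf b$ in place of $\mathsf a$ and with the columns $p$ and $p-1$ exchanged in the $\mathsf b$-atoms. The test also contains
$$\begin{gathered}
\mathsf b(1,n).\qquad\mathsf b(i+1,n)\leftarrow\mathsf a(i,n).\qquad\mathsf a(1,0)\leftarrow\mathsf b(1,0).\\
\mathsf a(i+1,0)\leftarrow\mathsf a(i,0)\land\mathsf b(i+1,0).\qquad\leftarrow\lnot\mathsf a(w,0).
\end{gathered}$$
If $\pi$ is the identity, the atoms $\mathsf a(1,0),\dots,\mathsf a(w,0)$ are derived in turn. Conversely, a derivation of $\mathsf a(w,0)$ must derive all of them in this order. It must also derive $\mathsf a(\pi^{-1}(i),0)$ before $\mathsf a(\pi^{-1}(i+1),0)$. So the test succeeds exactly when $\pi$ is the identity.

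The *odd-row test* instead adds
$$\mathsf o(1,p).\qquad\mathsf o(i+2,p)\leftarrow\mathsf o(i,p).\qquad\mathsf a(i,0)\leftarrow\mathsf o(i,0).\qquad\leftarrow\mathsf o(i,n)\land\lnot\mathsf a(i,n).$$
It has no positive cycles, and it succeeds exactly when $\pi$ preserves the set of odd rows.

To nest these tests, add parameters $\mathsf m_0(p),\dots,\mathsf m_k(p)$. An *$i$-block* is an interval of columns that starts where $\mathsf m_i$ is true and extends up to, but excluding, the next such column, or to the end of the grid. Our inputs will have two $k$-blocks, and each $(i+1)$-block will be a union of $i$-blocks.

For $1\le i\le k$, the program $\mathcal P_i$ freely chooses a set $T_i$ of columns. It checks that $T_i$ is the union of two $(k-i)$-blocks, one from each $k$-block, and that $T_i\subseteq T_{i-1}$ if $i>1$. A fixed deterministic automaton can make this check while scanning the columns. We implement it by one atom per state and column, by rules between adjacent columns, and by constraints that forbid rejecting states in column $n$.

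The program $\mathcal P_k$ also contains (5), (6) and one of the two tests, with the condition $p\in T_k$ added to the first rule of (5). We call the resulting $k$-combined programs $\mathcal C_k^{\mathrm{id}}$ and $\mathcal C_k^{\mathrm{odd}}$. Both have width $O(w)$.

It remains to choose $n$. Let $w\ge5$. Put $N_0=w!$ for the identity test and $N_0=\binom w{\lceil w/2\rceil}$ for the odd-row test. Define
$$N_{i+1}=\binom{N_i}{\lfloor N_i/2\rfloor},\qquad\ell=hN_0\cdots N_{k-1},\qquad n=12\ell .$$

**Lemma 7.1.** Let $\mathcal C$ be either of the two programs. If a $\Sigma_j$-QBF of width $t$ computes $\lnot f_{\mathcal C}$, then $\exp_j(2t)\ge\exp_k(N_0/2)$.

*Proof.* Take the positions given by Lemma 4.4, and install switches in these columns only. Set the markers so that each $0$-block contains one sorter and each $(i+1)$-block consists of $N_i$ blocks of order $i$. The first $k$-block uses $p_1,\dots,p_\ell$, and the second uses $p_{\ell+1},\dots,p_{2\ell}$.

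A setting of the switches in a $0$-block describes a permutation. A setting of an $(i+1)$-block is a list of settings of $i$-blocks. Let $F_0(\sigma,\tau)$ state that $\tau\sigma$ passes the test, and put
$$F_{i+1}(\alpha,\beta)=\lnot\,\exists\alpha'\in\alpha\;\exists\beta'\in\beta\;F_i(\alpha',\beta').$$
By (1), the function $\lnot f_{\mathcal C}$ restricts to $F_k$.

We claim that $F_i$ contains an $N_i\times N_i$ identity matrix. For $i=0$, take rows $\sigma_r$ and columns $\sigma_r^{-1}$. In the identity test, $\sigma_r$ ranges over all permutations. In the odd-row test, it ranges over $N_0$ permutations that map the odd rows to pairwise distinct sets.

Now let $\alpha_r$ and $\beta_r$, for $r\le N_i$, index an identity matrix in $F_i$. For each $Q\subseteq\{1,\dots,N_i\}$ of size $\lfloor N_i/2\rfloor$, let $\alpha_Q$ list the $\alpha_r$ with $r\in Q$, and let $\beta_Q$ list the $\beta_r$ with $r\notin Q$. Pad both lists by repeating entries. Then $F_{i+1}(\alpha_Q,\beta_{Q'})$ holds exactly when $Q\subseteq Q'$, i.e., when $Q=Q'$. This proves the claim, and so $\operatorname{cov}(F_k)\ge N_k$.

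Finally, $N_i\ge10$ implies $N_{i+1}\ge2^{N_i}/(N_i+1)\ge2\cdot2^{N_i/2}$. Hence $N_k/2\ge\exp_k(N_0/2)$, and Lemma 4.4 gives the result. ∎

**Theorem 7.2.** Every $\Pi_{k+1}$-QBF equivalent to $\mathcal C_k^{\mathrm{id}}$ has width $\Omega(w\log w)$. Every $\Pi_{k+1}$-QBF equivalent to $\mathcal C_k^{\mathrm{odd}}$ has width $\Omega(w)$.

*Proof.* The negation of such a formula is a $\Sigma_{k+1}$-QBF of the same width $t$. Lemma 7.1 gives $4^t\ge N_0/2$. ∎

*Proof of Theorem 4.2.* The upper bounds follow from Lemma 4.3(b) and Theorem 6.3. The lower bounds follow from Theorems 5.3 and 7.2, after rescaling $w$ by a constant. In both directions we use that every $\Sigma_k$-QBF is a $\Pi_{k+1}$-QBF. ∎

## 8 Applications

### 8.1 Disjunctive Programs

Eiter and Polleres (2006) use meta-interpretation to embed a testing program in a disjunctive program. No such embedding can preserve width up to a constant factor while preserving the parameters.

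**Corollary 8.1.** There are $2$-combined programs of width $O(w)$ for which every disjunctive program that accepts the same parameter values has width $\Omega(w\log w)$.

*Proof.* Combine an empty generating program with the testing program $\mathcal C_1^{\mathrm{id}}$. The result computes $\lnot f_{\mathcal C_1^{\mathrm{id}}}$. By Lemma 4.3(a), a disjunctive program of width $t$ for this function yields a $\Sigma_2$-QBF of width $O(t)$. Now apply Lemma 7.1. ∎

### 8.2 Non-Ground Encodings

Users write one non-ground program for all instances. We consider instances that are finite *coloured grids*, given by a horizontal and a vertical successor relation, four border predicates, and finitely many unary colour predicates. There are no built-in relations besides equality.

A non-ground program is *local* if it has no constants or function symbols, its non-input predicates are unary, and the variables of each rule are connected by positive successor atoms. On a grid with $w$ rows, its grounding has linear size and width $O(w)$. We keep the colour atoms as parameters.

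Let $\mathrm{SU}_k$ be the class of properties of coloured grids defined by local $k$-combined programs. Let $\mathrm M\Sigma_k$ and $\mathrm M\Pi_k$ be the classes defined by $k$ alternating blocks of set quantifiers followed by an arbitrary first-order formula.

**Theorem 8.2.** On finite coloured grids, for every $k\ge1$,
$$\mathrm M\Sigma_k\subsetneq\mathrm{SU}_k\subsetneq\mathrm M\Sigma_{k+1}.$$
Moreover, $\mathrm{SU}_k\not\subseteq\mathrm M\Pi_{k+1}$ and $\mathrm M\Pi_k\not\subseteq\mathrm{SU}_k$.

*Proof.* Giammarresi et al. (1996) proved that every $\mathrm M\Sigma_1$ property of coloured grids is recognized by a tiling system. That is, it asserts the existence of an additional colouring that satisfies fixed conditions on all $2\times2$ windows of the bordered grid.

Write an $\mathrm M\Sigma_k$ sentence as $\exists X_1\lnot\exists X_2\cdots\lnot\exists X_k\,\varphi$. Apply their theorem to $\exists X_k\,\varphi$, treating the outer variables as colours. Free choices for the quantified sets, together with constraints for the windows in the innermost program, give a local $k$-combined program. Thus $\mathrm M\Sigma_k\subseteq\mathrm{SU}_k$. The same normal form gives a $\Sigma_k$-QBF of width $O(w)$ on each grid with $w$ rows.

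The formula of Lemma 4.3(a) shows that stability is an $\mathrm M\Pi_1$ property. Substituting it into (1) and merging blocks gives $\mathrm{SU}_k\subseteq\mathrm M\Sigma_{k+1}$.

The programs of Section 7 are groundings of local programs that do not depend on $w$ or $n$, if atoms indexed only by a column are placed in row $1$. Let $L^{\mathrm{id}}$ and $L^{\mathrm{odd}}$ be the properties they define. If $L^{\mathrm{id}}$ were in $\mathrm M\Pi_{k+1}$, it would have $\Pi_{k+1}$-QBFs of width $O(w)$. This contradicts Theorem 7.2.

The program for $L^{\mathrm{odd}}$ has no positive cycles on any grid. By Proposition 3.1, its stability conditions are therefore first-order, and the complement of $L^{\mathrm{odd}}$ is in $\mathrm M\Pi_k$. If this complement were in $\mathrm{SU}_k$, Lemma 4.3(b) would give it $\Sigma_k$-QBFs of width $t=O(w\log w)$. But Lemma 7.1 with $j=k$ requires $2t\ge N_0/2=2^{\Omega(w)}$.

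Both inclusions are thus strict, since $\mathrm M\Sigma_k\subseteq\mathrm M\Pi_{k+1}$ and $\mathrm M\Pi_k\subseteq\mathrm M\Sigma_{k+1}$. ∎

For $k=1$, the complement of $L^{\mathrm{id}}$ is in $\mathrm{SU}_2$ but not in $\mathrm M\Sigma_2$. It therefore has a stable-unstable encoding with linear grounding, although no function-free disjunctive program with unary non-input predicates defines it.

## 9 Conclusion

We have determined, up to constant factors and without complexity assumptions, the treewidth needed to translate $k$-combined programs into equivalent QBFs of the same level. Reachability already incurs the full logarithmic overhead on the first level, as a consequence of the tight bound for the problem of Raz and Spieker. On higher levels, linear recursion incurs only a constant overhead in width, while general recursion keeps the logarithmic one.

Two questions remain open. We do not know whether the factor $2^{O(w)}$ in the size of the translation of Theorem 6.3 can be made polynomial. Nor do we know whether the size bound of Corollary 5.4 holds without locality.
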